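# Faster algorithms for Müller, McNaughton and Rabin games on bipartite arenas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Müller game is played on a finite bipartite directed graph, and its winner depends on the set of vertices visited infinitely often. Liang, Khoussainov and Xiao decided these games in time $O(3^n n)$ and later in time $O(2^n nm)$, where the graph has $n$ vertices and $m$ edges. They obtained the same bases for the other standard classes of regular games. We give three faster deterministic algorithms in the same bipartite setting. The first decides Müller games in time $O(2^n)$ on a word RAM, after reading the input. The second decides McNaughton and coloured Müller games, given by a list $\Omega$ of winning sets, in time $2^{n/2}|\Omega|^2n^{O(1)}$. The third decides Rabin and Streett games with $k$ pairs in time $\varphi^n k\,n^{O(1)}$, where $\varphi<1.619$ is the golden ratio. The bases $2$ and $\varphi$ are optimal for deterministic algorithms that query the winning condition as a black box. Lowering the base $\sqrt2$ would give an exponential improvement over exhaustive search for the satisfiability of arbitrary Boolean formulas.

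## 1. Introduction

Infinite games on finite graphs describe the interaction of a controller, Player 0, with an environment, Player 1. Many questions in verification and synthesis come down to finding the winner of such a game. We study how the cost of this task grows with the number of vertices, in the setting of Liang, Khoussainov and Xiao [11, 12].

**Definition 1.1.** An **arena** is a finite directed graph $(V,E)$ with a partition $V=V_0\cup V_1$ such that every edge joins the two parts and every vertex has a successor. Vertices are also called **positions**.

We put $n=|V|$, $n_\sigma=|V_\sigma|$ and $m=|E|$. The set of successors of $v$ is $E(v)$. For $X\subseteq V$ we write $X_\sigma=X\cap V_\sigma$. We also write $\bar\sigma=1-\sigma$ and $[a]=\{1,\dots,a\}$.

**Definition 1.2.** A **play** is an infinite path in the arena, in which Player $\sigma$ chooses the next position whenever the current one is in $V_\sigma$. Its **infinity set** consists of the positions that it visits infinitely often.

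**Definition 1.3.** The following are the **regular games**. In each case $X$ denotes the infinity set of a play.

1. A **Müller game** specifies $\Omega\subseteq2^V$. Player 0 wins if $X\in\Omega$.
2. A **McNaughton game** specifies $W\subseteq V$ and $\Omega\subseteq 2^W$. Player 0 wins if $X\cap W\in\Omega$.
3. A **coloured Müller game** specifies a map $c$ from $V$ onto a set $C$, and $\Omega\subseteq2^C$. Player 0 wins if $c(X)\in\Omega$.
4. A **Rabin game** specifies pairs $(A_1,B_1),\dots,(A_k,B_k)$ of subsets of $V$. Player 0 wins if $X$ **satisfies** some pair, that is, $X\cap A_i\ne\emptyset$ and $X\cap B_i=\emptyset$.
5. A **Streett game** is a Rabin game with the players exchanged.
6. A **KL game** is a Rabin game whose pairs have the form $(\{u\},V\setminus S)$.

Player 1 wins all other plays.

Games are given explicitly: the input lists the arena and the members of $\Omega$, or the pairs, without repetition. We assume this list is nonempty and denote the input size by $|\mathcal G|$. Let $Win_\sigma$ be the set of positions from which Player $\sigma$ has a winning strategy. To **decide** a game is to compute $Win_0$ and $Win_1$. Running times refer to a RAM with words of $\Theta(n)$ bits, the length needed to address a table of size $2^n$.

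## 2. Background

### 2.1 Known algorithms

The classical algorithms of McNaughton [15], of Nerode, Remmel and Yakhnis [17], and of Zielonka [19] are recursive, with bounds that are factorial or worse in the size of the condition's underlying set. Calude, Jain, Khoussainov, Li and Stephan [2] decide coloured Müller games in time $O(|C|^{5|C|}n^5)$. Majumdar, Sağlam and Thejaswini [14] decide Rabin games in time $\tilde O(mn\,(k!)^{1+o(1)})$. Di Stasio and Vardi [5] use memoization to remove the factorial from Rabin's original recursion. Horn [7] gave a polynomial algorithm for explicit Müller games, and Liang, Khoussainov, Takisaka and Xiao [10] obtained the bound $O(|\Omega|(n+|\Omega|)n_0\log n_0)$. These algorithms remain preferable when their parameters are small.

For large parameters, Liang, Khoussainov and Xiao [11] introduced dynamic programming over subarenas. They decide Müller games in time $O(3^nn)$, extend the method to all regular games, and ask whether the base $3$ can be lowered. Their later paper [12] reaches base $2$ and is the closest work to ours. We know of no earlier algorithm with a base below $2$ for general McNaughton, coloured Müller, Rabin or Streett games.

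The lower bounds in [2, 3] assume the Exponential Time Hypothesis. Refutations of that hypothesis were announced in 2026 (see [16]). We use neither it nor its strong form.

### 2.2 Basic concepts

Player $\sigma$ **owns** $X\subseteq V$ if the winning condition awards the infinity set $X$ to Player $\sigma$. A nonempty set $X$ is a **subarena** if each of its positions has a successor in $X$. A subarena is **trim** if each of its positions also has a predecessor in it. A player **fully wins** a subarena by winning the game restricted to it from every position.

We need traps inside arbitrary sets, which may have dead ends. The word dominion comes from [9].

**Definition 2.1.** Let $X\subseteq V$.

- A **$\sigma$-trap** of $X$ is a subarena $Y\subseteq X$ with $E(y)\cap X\subseteq Y$ for all $y\in Y_\sigma$.
- A **$\sigma$-dominion** of $X$ is a $\bar\sigma$-trap of $X$ that Player $\sigma$ fully wins.
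- A **$\sigma$-core** of $X$ is a trim $\sigma$-dominion of $X$ that Player $\sigma$ owns.

A $\sigma$-trap of a $\sigma$-trap of $X$ is a $\sigma$-trap of $X$. A trap, dominion or core $Y$ of $X$ remains one in every $X'$ with $Y\subseteq X'\subseteq X$. We use both facts freely.

Let $Trap_\sigma(M,X)$ be the union of the $\sigma$-traps of $X$ contained in $M$. It is empty or a $\sigma$-trap. To compute it in time $O(m)$, start from $M\cap X$. Repeatedly delete any position with no remaining successor, and any position of Player $\sigma$ with a successor in $X$ outside the remaining set.

We quote three standard facts.

- **(F1)** [15, 19] The two winning regions of a subarena $X$ partition $X$. The region of Player $\sigma$ contains every $\sigma$-dominion of $X$, and is itself one if nonempty. Let $Y$ be a $\sigma$-dominion, and let $Attr_\sigma(Y,X)$ be the set from which Player $\sigma$ can force a visit to $Y$ in $X$. Removing this set leaves a subarena or the empty set, and does not change the winning region of Player $\bar\sigma$.
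- **(F2)** [15, 19]; see [11, Section 4]. If Player $\sigma$ owns a subarena $X$ and fully wins every $\sigma$-trap $Y\neq X$ of $X$, then Player $\sigma$ fully wins $X$.
- **(F3)** [19] In a Rabin game, Player 0 has a memoryless strategy $f:V_0\to V_1$ that wins from all of $Win_0$.

## 3. Our contribution

Let $\varphi=(1+\sqrt5)/2$. There are three contributions.

- We decide Müller games in time $O(2^n+|\mathcal G|)$ (Theorem 5.2). The table is filled by a Boolean recurrence that deletes one position at a time and computes no attractors.
- We go below base $2$ for the other five classes (Theorems 7.2 and 7.4). The outer loops are those of McNaughton and Zielonka. The new ingredient is a table, indexed by subsets of only one side of the arena, that answers all their recursive calls.
- We give limits for all three bases (Section 8). For $2$ and $\varphi$ these are unconditional query lower bounds. For $\sqrt2$ we give a reduction from formula satisfiability.

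| Games | Bound in [11] | Bound in [12] | This paper |
|---|---|---|---|
| Müller | $O(3^nn)$ | $O(2^nnm)$ | $O(2^n+\lvert\mathcal G\rvert)$ |
| McNaughton | $O(3^nn)$ | $O(2^n\lvert W\rvert m)$ | $O(2^{n/2}\lvert\Omega\rvert^2n^3m)$ |
| Coloured Müller | $O(3^nn)$ | $O(2^n\lvert C\rvert m)$ | $O(2^{n/2}\lvert\Omega\rvert^2n^3m)$ |
| Rabin, Streett, KL | $O((3^n+k)n^2)$ | $O(2^nnm+kn^2)$ | $O(\varphi^n(kn^2+n^3m))$ |

The last three rows gain an exponential factor whenever $|\Omega|$ or $k$ is $2^{o(n)}$. For very long lists, Corollary 5.3 gives $O(2^n+|\mathcal G|)$ in the middle rows and $O(2^nn+|\mathcal G|)$ in the last. All three algorithms use the requirement, also made in [11, 12], that arenas are bipartite.

## 4. Deciding Müller games

The lemmas of this section hold for every regular game.

**Lemma 4.1.** A 0-dominion and a 1-dominion of the same set $X$ are disjoint.

*Proof.* Start at a common position, and let each player follow a winning strategy of their own dominion. A move of Player $\sigma$ stays in the $\sigma$-dominion, and hence in $X$. It also stays in the other dominion, which is a $\sigma$-trap of $X$. Both players then win the resulting play, which is impossible. ∎

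**Lemma 4.2.**

1. If Player $\sigma$ owns a subarena $X$ and no proper subset of $X$ is a $\bar\sigma$-dominion of $X$, then Player $\sigma$ fully wins $X$.
2. Every inclusion-minimal $\sigma$-dominion of a set is a $\sigma$-core of that set.

*Proof.* For (1), a $\sigma$-trap $Y\ne X$ of $X$ has no $\bar\sigma$-dominion. So Player $\sigma$ fully wins $Y$ by (F1), and (F2) applies.

For (2), let $Y$ be minimal. If Player $\bar\sigma$ owned $Y$, that player would fully win $Y$ by (1). So Player $\sigma$ owns $Y$. If some $y\in Y$ had no predecessor in $Y$, then $Y\setminus\{y\}$ would be a smaller $\sigma$-dominion. ∎

For $X\subseteq V$, let $d_\sigma(X)$ be the statement that $X$ has a $\sigma$-dominion. Let $p_\sigma(X)$ be the statement that it has one different from $X$. Call $v\in X$ **$\sigma$-removable** if it has no predecessor in $X_{\bar\sigma}$. Since the arena is bipartite, every position of $X_{\bar\sigma}$ is $\sigma$-removable.

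**Lemma 4.3.** If $v\in X$ is $\sigma$-removable, then every $\sigma$-dominion of $X\setminus\{v\}$ is a $\sigma$-dominion of $X$. Moreover,
$$p_\sigma(X)\iff d_\sigma(X\setminus\{v\})\text{ for some $\sigma$-removable }v\in X. \tag{1}$$

*Proof.* Restoring $v$ gives Player $\bar\sigma$ no new move from $X\setminus\{v\}$. This proves the first claim and the implication from right to left.

Conversely, let $Y\ne X$ be a $\sigma$-dominion of $X$. It suffices to find a $\sigma$-removable position outside $Y$. If $X_{\bar\sigma}\not\subseteq Y$, take one in $X_{\bar\sigma}\setminus Y$. Otherwise $Y$, being a $\bar\sigma$-trap, contains all successors of $X_{\bar\sigma}$ in $X$. Then every position of $X\setminus Y$ is $\sigma$-removable. ∎

**Lemma 4.4.** For every $X\subseteq V$,
$$d_\sigma(X)\iff p_\sigma(X)\ \lor\ \big(X\text{ is a subarena owned by Player }\sigma\ \land\ \neg p_{\bar\sigma}(X)\big). \tag{2}$$

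*Proof.* The right side implies the left by Lemma 4.2(1). Suppose $d_\sigma(X)$ holds and $p_\sigma(X)$ fails. Then $X$ is a minimal $\sigma$-dominion of itself. Player $\sigma$ owns it by Lemma 4.2(2), and it has no $\bar\sigma$-dominion by Lemma 4.1. ∎

**Algorithm 1.**

1. Compute $p_0,p_1,d_0,d_1$ for all subsets of $V$ by (1) and (2). Set $X\leftarrow V$.
2. While $d_0(X)$ holds:
   - Set $Y\leftarrow X$.
   - While $p_0(Y)$ holds, delete from $Y$ a position $v$ that is 0-removable in $Y$ and satisfies $d_0(Y\setminus\{v\})$.
   - Set $X\leftarrow X\setminus Attr_0(Y,X)$.
3. Return $Win_0=V\setminus X$ and $Win_1=X$.

**Lemma 4.5.** Algorithm 1 is correct, and steps 2 and 3 take time polynomial in $n$.

*Proof.* The inner loop preserves $d_0(Y)$ and ends when $p_0(Y)$ fails. At that point Player 0 fully wins $Y$, and $Y$ is a 0-dominion of $X$ by Lemma 4.3. Correctness follows from (F1). Each loop runs at most $n$ times. ∎

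## 5. Implementation

A direct evaluation of (1) and (2) spends $O(n)$ operations on each set. We remove this factor by the standard device of packing many truth values into a word.

Identify subsets of $V$ with $n$-bit numbers. Let $K$ consist of the positions represented by the lowest $\kappa=\lfloor\log_2n\rfloor$ bits. For $H\subseteq V\setminus K$, the **block** of $H$ consists of the sets $X$ with $X\setminus K=H$. There are fewer than $2^{n+1}/n$ blocks. The values of a predicate on one block fit in one word.

**Lemma 5.1.** Given the table of owners of all subsets of $V$, step 1 of Algorithm 1 takes time $O(2^n)$.

*Proof.* Process the blocks in increasing order of $H$. It is enough to spend $O(n)$ time on each.

For $S\subseteq V$, consider the word of the predicate $X\cap S=\emptyset$. It is zero if $H\cap S\ne\emptyset$. Otherwise it depends only on $S\cap K$, and we read it from a precomputed list of $2^\kappa$ words. Up to negation, each of the following predicates has this form:

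- $X$ is nonempty;
- $v\in X$;
- $v$ has a successor in $X$;
- $v$ has a predecessor in $X_{\bar\sigma}$.

So in time $O(n)$ we obtain the word for "$X$ is a subarena" and, for all $v$ and $\sigma$, the words for "$v\in X$ and $v$ is $\sigma$-removable".

For $v\in H$, the word for $d_\sigma(X\setminus\{v\})$ was stored with an earlier block. We combine all these contributions to (1) once, in time $O(n)$.

If $v\in K$ is represented by bit $i$, its contribution is the current block's word for $d_\sigma$, shifted by $2^i$ places and masked by the removability word. Start with zero words and apply (1) and (2) to the whole block $\kappa+1$ times. By induction, after pass $t$ the values are correct for all $X$ with $|X\cap K|<t$. The passes cost $O(\kappa^2)=O(n)$ in total. ∎

For a Müller game, the table of owners is filled while reading $\Omega$. Lemmas 4.5 and 5.1 give our first theorem.

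**Theorem 5.2.** Müller games on bipartite arenas can be decided in time $O(2^n+|\mathcal G|)$ on a RAM with $\Theta(n)$-bit words. ∎

**Corollary 5.3.** In the same setting, McNaughton and coloured Müller games can be decided in time $O(2^n+|\mathcal G|)$. Rabin, Streett and KL games can be decided in time $O(2^nn+|\mathcal G|)$.

*Proof.* Only the table of owners is needed. Each $X\cap W$ takes constant time, and so does each $c(X)$ when we build the sets by adding one position at a time. We look the result up in a table for $\Omega$.

For Rabin pairs, put $U(X)=\bigcup\{A_i: X\cap B_i=\emptyset\}$. This is the union of the $A_i$ with $B_i=V\setminus X$ and the sets $U(X\cup\{v\})$ with $v\notin X$. So all values of $U$ are found within the stated time. Player 0 owns $X$ exactly when $X\cap U(X)\neq\emptyset$. ∎

## 6. Deciding subgames from one side of the arena

For $T\subseteq V_1$, write $\langle T\rangle=V_0\cup T$. For $S\subseteq V$, the **entry** $D(S,T)$ is any 1-core of $\langle T\rangle$ contained in $S$, or $\bot$ if there is none. Our applications use only a few sets $S$. For each of them we store the entries in a binary tree indexed by $T$, so an access takes time $O(n)$.

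An entry does not record which positions of $V_0$ an algorithm has already discarded. The next definition makes such a record unnecessary.

**Definition 6.1.** A set $X\subseteq S$ is a **container** for $(S,T)$ if both of the following hold.

1. $X$ is empty or a 0-trap of $\langle T\rangle$.
2. Whenever $T\setminus X\subseteq T'\subseteq T$, every 1-core of $\langle T'\rangle$ contained in $S$ is contained in $X$.

In particular, if the empty set is a container for $(S,T)$, then $D(S,T)=\bot$.

**Lemma 6.2.** Let $X=Trap_0(M,\langle T\rangle)$ and $T\setminus X\subseteq T'\subseteq T$. Every 0-trap $Y$ of $\langle T'\rangle$ contained in $M$ is contained in $X$. Hence $Trap_0(S,\langle T\rangle)$ is a container for $(S,T)$.

*Proof.* Consider a successor in $T$ of a position in $Y_0$. If it belongs to $T'$, it lies in $Y$. Otherwise it lies in $T\setminus T'\subseteq X$. So $X\cup Y$ is a 0-trap of $\langle T\rangle$ contained in $M$, and therefore $Y\subseteq X$. ∎

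**Lemma 6.3.** Let $X$ be a container for $(S,T)$, and let $Z\subseteq X$ satisfy one of these conditions:

1. $Z$ is a 0-dominion of $X$;
2. $Z$ meets no trim subset of $X$ owned by Player 1.

Then $X'=Trap_0(X\setminus Z,\langle T\rangle)$ is a container for $(S,T)$.

*Proof.* Let $T\setminus X'\subseteq T'\subseteq T$, and let $Y\subseteq S$ be a 1-core of $\langle T'\rangle$. Since $T\setminus X\subseteq T'$, we have $Y\subseteq X$. By Lemma 6.2 it remains to show that $Y\cap Z=\emptyset$.

Under condition 2 this is immediate. Under condition 1, note that $Z_1\subseteq T\setminus X'\subseteq T'$. So both $Z$ and $Y$ lie in $X\cap\langle T'\rangle$. They are a 0-dominion and a 1-dominion of that set, and Lemma 4.1 applies. ∎

**Lemma 6.4.** Let $X$ be a container for $(S,T)$, let $Z$ be a 1-trap of $X$, and let $Z\subseteq S'\subseteq S$. Put $T'=(T\setminus X)\cup Z_1$. Then the 1-cores of $Z$ are exactly the 1-cores of $\langle T'\rangle$ contained in $S'$.

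*Proof.* Since $X$ is a 0-trap of $\langle T\rangle$, all successors of $Z_0$ in $T'$ lie in $T'\cap X=Z_1$. So $Z$ is a 0-trap of $\langle T'\rangle$, and each 1-core of $Z$ is a 1-core of $\langle T'\rangle$ contained in $S'$.

Conversely, let $Y\subseteq S'$ be a 1-core of $\langle T'\rangle$. The container property gives $Y\subseteq X$, and hence $Y_1\subseteq T'\cap X=Z_1$. As $Y$ is trim, every position of $Y_0$ is a successor of a position in $Z_1$. It lies in $X$, so it lies in the 1-trap $Z$. Thus $Y\subseteq Z\subseteq\langle T'\rangle$, and $Y$ is a 1-core of $Z$. ∎

The following procedure takes a nonempty container $X$ for $(S,T)$ and sets $M\subseteq S'\subseteq S$.

**Procedure $Dom(T,X,M,S')$.**

1. Set $Z\leftarrow Trap_1(M,X)$.
2. If $Z=\emptyset$, return $\emptyset$. Otherwise read $Y\leftarrow D(S',(T\setminus X)\cup Z_1)$.
3. If $Y=\bot$, return $Z$. Otherwise set $Z\leftarrow Trap_1(Z\setminus Y,X)$ and go to step 2.

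**Lemma 6.5.** The procedure returns the largest 0-dominion of $X$ contained in $M$, or $\emptyset$ if there is none. It takes time $O(nm)$ and reads only entries $D(S',T')$ with $T'\subseteq(T\setminus X)\cup(T\cap M)$.

*Proof.* Initially $Z$ contains every 0-dominion of $X$ inside $M$. By Lemma 6.4, each $Y\ne\bot$ is a 1-core of $Z$. By Lemma 4.1 it avoids those dominions, so the next $Z$ still contains them.

If $Y=\bot$, then $Z$ has no 1-core. By Lemma 4.2(2) and (F1), Player 0 fully wins $Z$, so $Z$ is a 0-dominion of $X$. Each round takes time $O(m)$, and each round but the last shrinks $Z$. The claim about entries holds because $Z\subseteq M\cap X$. ∎

## 7. Applications

### 7.1 Coloured Müller and McNaughton games

We first organize the colour sets in a variant of the Zielonka DAG of Hunter and Dawar [8]. Let $\mathcal N$ consist of $C$, the members of $\Omega$, and the sets $F\setminus\{\gamma\}$ with $\gamma\in F\in\Omega$. The **children** of $F\in\Omega$ are the sets $F\setminus\{\gamma\}$ with $\gamma\in F$. The children of $F\in\mathcal N\setminus\Omega$ are the members of $\Omega$ contained in $F$. There are $O(n|\Omega|^2)$ parent–child pairs.

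Say that Player 0 owns the colour sets in $\Omega$ and Player 1 owns the others. The construction has the following property.

> $(*)$ Every subset of $F\in\mathcal N$ whose owner differs from that of $F$ is contained in a child of $F$.

From now on we use only $(*)$ and the fact that children are proper subsets. Both survive exchanging the players, so we may assume $n_1\le n_0$.

Put $S_F=c^{-1}(F)$. We compute $D(S_F,T)$ for all $F\in\mathcal N$ and $T\subseteq V_1$, in increasing order of $|F|$.

**Algorithm 2** (the entry $D(S_F,T)$).

1. If $D(S_{F'},T)\ne\bot$ for a child $F'$ of $F$, return that entry.
2. If Player 0 owns $F$, return $\bot$.
3. Set $X\leftarrow Trap_0(S_F,\langle T\rangle)$. While $X\ne\emptyset$, use the first applicable rule below and then set $X\leftarrow Trap_0(X\setminus Z,\langle T\rangle)$.
   - (a) If some $v\in X$ has no predecessor in $X$, let $Z=\{v\}$.
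   - (b) If $Dom(T,X,S_{F'},S_{F'})\ne\emptyset$ for a child $F'$, let $Z$ be this set.
   - (c) Return $X$.
4. Return $\bot$.

**Lemma 7.1.** Algorithm 2 returns a correct entry.

*Proof.* Step 1 is correct because $S_{F'}\subseteq S_F$. If Player 0 owns $F$, then by $(*)$ every 1-core inside $S_F$ lies inside some $S_{F'}$. This justifies step 2.

By Lemmas 6.2 and 6.3, the set $X$ is a container for $(S_F,T)$ throughout step 3. This justifies the calls to $Dom$ and step 4.

Suppose rule (c) is reached. Then $X$ is a trim 0-trap of $\langle T\rangle$ inside $S_F$, and Player 1 owns $F$. By $(*)$, a 0-core of $X$ would lie in some $S_{F'}$, and rule (b) would have applied. So $X$ has no 0-dominion. It is therefore a 1-dominion of $\langle T\rangle$, and it contains a 1-core of $\langle T\rangle$.

If Player 0 owned $X$, then $(*)$ would place $X$, and with it that core, inside some $S_{F'}$. Step 1 excludes this. So Player 1 owns $X$, and $X$ is a 1-core. ∎

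The set $V=S_C$ is a container for $(V,V_1)$. Once the table is complete, $Dom(V_1,V,V,V)$ therefore returns $Win_0$.

For a fixed $T$, each parent–child pair causes at most $n$ calls to $Dom$, at a total cost of $O(n^2m)$. The other work costs $O(nm)$ per entry.

A McNaughton game becomes a coloured Müller game when the positions of $W$ receive distinct colours and all others share one more colour. This at most doubles $|\Omega|$. We have proved the following.

**Theorem 7.2.** Explicitly given coloured Müller and McNaughton games on bipartite arenas can be decided in time
$$O\big(2^{\min(n_0,n_1)}\,|\Omega|^2\,n^3m\big),$$
and hence in time $O(2^{n/2}|\Omega|^2n^3m)$. ∎

### 7.2 Rabin, Streett and KL games

It suffices to treat Rabin games. Here we need only $S=V$. We compute $D(V,T)$ for the sets $T\subseteq V_1$ with $|T|\le n_0$, in increasing order of size.

**Algorithm 3** (the entry $D(V,T)$).

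1. Set $X\leftarrow Trap_0(V,\langle T\rangle)$. While $X\neq\emptyset$, use the first applicable rule below and then set $X\leftarrow Trap_0(X\setminus Z,\langle T\rangle)$.
   - (a) If some $v\in X$ has no predecessor in $X$, let $Z=\{v\}$.
   - (b) If $X$ satisfies a pair $(A_i,B_i)$, let $Z=X\cap A_i$.
   - (c) If $Dom(T,X,X\setminus\{v\},V)\ne\emptyset$ for some $v\in X_1$, let $Z$ be this set.
   - (d) Return $X$.
2. Return $\bot$.

**Lemma 7.3.** Algorithm 3 returns a correct entry in time $O(kn^2+n^3m)$.

*Proof.* A call in rule (c) reads only entries for subsets of $T\setminus\{v\}$, and these are available. In rule (b), every subset of $X$ that meets $Z$ satisfies the same pair and is owned by Player 0. So Lemma 6.3 covers rules (a), (b) and (c), and $X$ is always a container. This justifies step 2.

Suppose rule (d) is reached. Then $X$ is a trim 0-trap of $\langle T\rangle$ owned by Player 1. Since rule (c) failed, any 0-dominion of $X$ contains $X_1$. It then contains all successors of $X_1$ in $X$, so it equals $X$. By Lemma 4.2(1), Player 1 fully wins $X$. Thus $X$ is a 1-core.

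There are at most $n$ rounds. Each scans the pairs once and makes at most $n$ calls to $Dom$. ∎

To recover the winning regions, call $Dom(V_1,V,\langle T\rangle,V)$ for every $T$ with $|T|\le n_0$. Such a call reads only entries for subsets of $T$. Let $U$ be the union of the results. Then $U\subseteq Win_0$.

Now take the strategy $f$ from (F3), and put $T=f(Win_0\cap V_0)$, so that $|T|\le n_0$. If $Win_0\ne\emptyset$, then $(Win_0\cap V_0)\cup T$ is a 1-trap of $V$ that Player 0 fully wins with $f$. It lies in $\langle T\rangle$, and hence in $U$. Therefore
$$Win_0=U_0\cup\{v\in V_1:E(v)\subseteq U_0\}.$$

Finally, since $1+\varphi^{-1}=\varphi$, the number of entries is
$$\sum_{j\le n_0}\binom{n_1}{j}\le\sum_{j=0}^{n_1}\binom{n_1}{j}\varphi^{\,n_0-j}=\varphi^{n_0}(1+\varphi^{-1})^{n_1}=\varphi^n .$$

**Theorem 7.4.** Rabin, Streett and KL games with $k$ pairs on bipartite arenas can be decided in time $O(\varphi^n(kn^2+n^3m))$. ∎

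## 8. Limits on the three bases

### 8.1 Black-box algorithms

A **black-box algorithm** is a deterministic algorithm that receives the arena and learns about the winning condition by querying sets $X\subseteq V$. For a Müller game, the answer says whether $X\in\Omega$. For a Rabin game, the answer is the first pair that $X$ satisfies, or "none". Algorithm 1 needs $2^n$ queries, and the algorithm of Theorem 7.4 needs at most $n\varphi^n$.

For Müller games, take one position of Player 0 joined in both directions to $n-1$ positions of Player 1. For each subarena $X$, Player 0 wins if $\Omega=\{X\}$ and loses if $\Omega=\emptyset$. So $2^{n-1}-1$ queries are necessary.

For Rabin games we need a combinatorial lemma. Let $S_1,\dots,S_b\subseteq[a]$. Call an $a$-element set $T\subseteq[b]$ **triangular** if $T$ and $[a]$ have orderings $t_1,\dots,t_a$ and $u_1,\dots,u_a$ with
$$u_i\in S_{t_i}\subseteq\{u_1,\dots,u_i\}\qquad\text{for all }i.$$
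The distribution in the next proof is Luby's ideal soliton distribution, and equation (3) is his computation of release probabilities [13].

**Lemma 8.1.** For every $\beta$ with $1<\beta<\varphi$, there are $a$, $b$ and $S_1,\dots,S_b\subseteq[a]$ with at least $\beta^{a+b}$ triangular sets.

*Proof.* Let $a=r^2$ with $r\geq2$. Draw $S\subseteq[a]$ as follows. Its size is $1$ with probability $1/a$, and is $s\in\{2,\dots,a\}$ with probability $1/(s(s-1))$. Given its size, $S$ is uniform.

Fix an ordering $u=(u_1,\dots,u_a)$ of $[a]$, and let $0\le j<i\le a$. Say that $S$ has type $(j,i)$ if its last element is $u_i$ and its second last is $u_j$. Type $(0,i)$ means $S=\{u_i\}$. Type $(j,i)$ has probability $1/(a(a-j))$. This is clear for $j=0$, and for $j\ge1$ the probability is
$$\sum_{s=2}^{j+1}\frac{\binom{j-1}{s-2}}{s(s-1)\binom as}=\frac1{a(a-1)}\sum_{q=0}^{j-1}\frac{\binom{j-1}{q}}{\binom{a-2}{q}}=\frac1{a(a-j)}. \tag{3}$$
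The last step uses $\sum_{q=0}^{x}\binom xq/\binom yq=(y+1)/(y+1-x)$ for $0\le x\le y$.

Draw $S_1,\dots,S_a$ independently. We bound from below the probability $P$ that the whole index set is triangular. A *schedule* is a map $\tau:[a]\to\{0,\dots,a-r\}$ that takes the value $0$ exactly $r$ times and, for each $q\in[r-1]$, takes a value in $((q-1)r,qr]$ exactly $r$ times. Using $a!\ge(a/e)^a$ and $r!\le er(r/e)^r$, the number of schedules is
$$\frac{a!}{(r!)^r}\,r^{a-r}\ge a^a(ea)^{-r}.$$

Given $\tau$, list the indices as $t_1,\dots,t_a$ in increasing order of $\tau$, breaking ties by index. Put $j_i=\tau(t_i)$. Then $i-2r<j_i<i$. Let $\mathcal E(\tau,u)$ be the event that $S_{t_i}$ has type $(j_i,i)$ with respect to $u$ for every $i$. This event implies triangularity, and its probability is
$$\prod_{i=1}^a\frac1{a(a-j_i)}\ge\frac{(2r)!}{a^a(a+2r)!}\ge\frac1{a^a\,a!\,(a+1)^{2r}}.$$

These events are pairwise disjoint, because the sets determine $\tau$ and $u$. Indeed, under $\mathcal E(\tau,u)$, the value $\tau(t)$ is the least $j$ for which $S_t\setminus\{u_1,\dots,u_j\}$ is a singleton. Once $u_1,\dots,u_{i-1}$ are known, we know all indices $t$ with $\tau(t)<i$, together with their values. They form an initial segment of the list that includes $t_i$. So we know $t_i$, and $u_i$ is the only element of $S_{t_i}\setminus\{u_1,\dots,u_{i-1}\}$.

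Summing over all schedules and all $a!$ orderings gives
$$P\ge(ea)^{-r}(a+1)^{-2r}=2^{-o(a)}.$$

Now draw $b=\lceil\varphi^2a\rceil$ sets. The expected number of triangular sets is $\binom baP$. As $a/b\to\varphi^{-2}$ and $1-a/b\to\varphi^{-1}$, Stirling's formula gives $\binom ba=\varphi^{a+b-o(a)}$. The lemma follows for large $r$. ∎

The next proof hides one pair behind a short list of others, as in Angluin's lower bound for membership queries to monotone formulas [1].

**Theorem 8.2.** Let $1<\beta<\varphi$. For infinitely many $n$, every black-box algorithm needs at least $\beta^{n-2}$ queries to decide Rabin games with $n$ positions. This holds even for games with $O(n)$ pairs, where the constant depends on $\beta$.

*Proof.* Take $g$ disjoint copies of the system from Lemma 8.1. Call the elements of $[a]$ rows and the elements of $[b]$ columns. Let $V_0$ consist of all rows and a position $z$. Let $V_1$ consist of all columns and a position $h$. Thus $n=g(a+b)+2$.

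Within each copy, join row $u$ and column $t$ in both directions when $u\in S_t$. Add edges from every column to $z$, from $z$ to $h$, and from $h$ to every row. The game $\mathcal G$ has two kinds of pairs:

1. $(\{u\},V\setminus\{u,t\})$ for every adjacent row $u$ and column $t$;
2. $(\{z\},B)$ for every set $B$ of $b-a+1$ columns from one copy.

Player 0 wins nowhere in $\mathcal G$. By (F3), it suffices to defeat each memoryless strategy $f$, and Player 1 can reach every row through $h$. If $f(u)=f(u')=t$ for distinct rows, Player 1 produces the infinity set $\{u,u',t\}$. Otherwise Player 1 produces the set consisting of $z$, $h$, all rows, and exactly $a$ columns of each copy. Neither set satisfies a pair.

Choose a triangular set in every copy, and let $T$ be their union. Form $\mathcal G_T$ by appending the pair $(\{z\},B)$, where $B$ is the set of columns outside $T$. Player 0 fully wins $\mathcal G_T$ by moving from $u_i$ to $t_i$ in each copy. A play that visits $z$ infinitely often satisfies the new pair. Any other play eventually stays in one copy, where the index $i$ never increases. Its infinity set is then some $\{u_i,t_i\}$, which satisfies a pair of the first kind.

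A query distinguishes $\mathcal G$ from $\mathcal G_T$ only if it satisfies the new pair and no pair of the second kind. Its columns then lie in $T$ and number at least $a$ in each copy, so they are exactly $T$. On $\mathcal G$, the algorithm must therefore make a separate query for every $T$. There are at least $\beta^{g(a+b)}$ choices of $T$. ∎

### 8.2 A reduction for McNaughton games

We use a version of the trap-depth game of Grinshpun, Phalitnonkiat, Rubin and Tarfulea [6]. The states of this **trap game** are the trim subarenas. If Player $\sigma$ owns the state $X$, then Player $\bar\sigma$ must move to a trim $\sigma$-trap of $X$ owned by Player $\bar\sigma$. A player who cannot move loses. States shrink, so the game is finite.

By Lemma 4.2(2) and (F1), the owner of $X$ fully wins $X$ exactly when the opponent has no core of $X$. By induction on $|X|$, this happens exactly when the owner wins the trap game from $X$.

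**Lemma 8.3.** Fix $\eta>0$. From a formula over $\land,\lor,\neg$ with $N$ variables and size $L\ge2$, one can construct in polynomial time an explicit McNaughton game with at most $(2+\eta)N+O(\log L)$ positions, such that $Win_0\ne\emptyset$ if and only if the formula is satisfiable.

*Proof.* Spira's construction [18] gives an equivalent formula of depth $O(\log L)$. After pushing negations down and padding, it is a complete binary tree of even depth $\ell=O(\log L)$, $\ell\geq 2$, with literals at the leaves. The gates at level $t\in[\ell]$ are $\lor$ for odd $t$ and $\land$ for even $t$.

We encode assignments by sets of fixed size, a standard device (see [4]). Choose an even constant $b$ such that $s=\lfloor\log_2\binom b{b/2}\rfloor$ satisfies $(2b+1)/s\le2+\eta$. Split the variables into $g=\max(2,\lceil N/s\rceil)$ groups of size at most $s$. For each group, fix a decoding map from the $b/2$-element subsets of $[b]$ onto its assignments.

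*The arena.* There is a position $o\in V_0$, followed by $\ell$ layers of two positions each. Odd layers lie in $V_1$ and even layers in $V_0$. The two positions of layer $t$ stand for the left and right inputs of a gate at level $t$. Add all edges from $o$ to the first layer, and from each layer to the next.

For $j\in[g]$ and $i\in[b]$, add positions $e_j,r_{j,i},w_i\in V_1$ and $y_{j,i}\in V_0$. Both positions of the last layer have edges to every $e_j$. The remaining edges are
$$e_j\to o,\qquad e_j\to y_{j,i},\qquad y_{j,i}\to r_{j,i}\to o,\qquad y_{j,i}\to w_i\to o.$$
There are $1+2\ell+b+g(2b+1)$ positions, as required. Let $W$ consist of all positions except the $y_{j,i}$.

For a set $X$, put
$$J=\{j:e_j\in X\},\quad Y_j=\{i:y_{j,i}\in X\},\quad R_j=\{i:r_{j,i}\in X\},\quad I=\{i:w_i\in X\}.$$
Call a layer *open* if $X$ contains both its positions. Every state contains $o$, meets every layer, and has $J\ne\emptyset$ and $R_j\subseteq Y_j$. If a state has $J=\{j\}$, then $Y_j=R_j\cup I$. If no layer is open, the layers select a leaf of the formula.

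*The winning condition.* The list $\Omega$ consists of the subsets of $W$ that contain $o$, meet every layer, and are of one of four kinds.

- **Stage $j$:** $J=[g]$ and $1\le|R_j|\le b/2$, with $R_{j'}=\emptyset$ for $j'<j$ and $R_{j'}=[b]$ for $j'>j$.
- **Penalty:** $J=\{j\}$ and $R_j=I\ne[b]$, with all other $R_{j'}$ empty.
- **Waiting:** $J=[g]$, all $R_j$ are empty, and there is a first open layer, which is even.
- **Answer:** $J=\{j\}$, all $R_{j'}$ are empty, and no layer is open. In addition, every $b/2$-element subset of $I$ decodes to an assignment of group $j$ that sets the selected literal to true.

There are $O(g\,4^{b+\ell})$ such sets, and they can be listed in polynomial time. The set $V$ is trim and owned by Player 1. Hence $Win_0\neq\emptyset$ exactly when Player 0 wins the trap game from $V$.

*Moves.* A move of Player 0 preserves the even layers, and preserves $Y_j$ whenever it keeps $e_j$. A move of Player 1 preserves the odd layers and $J$. It also preserves the present successors of every $y_{j,i}$ that it keeps. We describe moves by deletions, after which positions without a predecessor are repeatedly deleted too.

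The *value* of a state under an assignment is the value of the formula when each gate keeps only the inputs present in its layer. Moves of Player 0 cannot raise the value, and moves of Player 1 cannot lower it. Only one gate is reachable at the first open layer. So we can *close* that layer, by deleting one of its positions, without changing the value.

*Suppose the formula is unsatisfiable.* Call a state *regular* if $J=[g]$, all even layers are open, and for some $0\le j_0<g$:

- $R_j=\emptyset$ and $|Y_j|\ge b/2$ for $j\le j_0$;
- $R_j=Y_j=[b]$ for $j>j_0$.

The state $V$ is regular, and Player 1 owns all regular states. From such a state Player 0 cannot reach an answer, since the even layers stay open. Nor can she reach a penalty, which requires $R_j=Y_j\ne[b]$.

If she moves to stage $j$, then $j>j_0$, and Player 1 deletes the $y_{j,i}$ with $i\in R_j$. For $j<g$ the result is regular. For $j=g$, or if she moved to a waiting state, all $R_j$ are now empty and all $|Y_j|\ge b/2$. In this case Player 1 continues his move as follows.

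He chooses sets $K_j\subseteq Y_j$ of size $b/2$, which decode to an assignment $\alpha$. The value under $\alpha$ is false. He closes the first open layer for as long as it is even, and so reaches a state that he owns.

From here the value stays false. Player 0 cannot reach a penalty, because $R_j=\emptyset\ne Y_j$. She cannot reach an answer, because $K_j\subseteq I$ and the selected literal would be false under $\alpha$. So she can only reach a waiting state, and Player 1 again closes even layers. He always has a move, so he wins.

*Suppose the formula is satisfiable.* Let $K_1,\dots,K_g$ decode to a satisfying assignment $\alpha$. Player 0 deletes $w_i$ only when it has lost all its predecessors, and Player 1 cannot delete it earlier. She is therefore always free to delete positions $r_{j,i}$. Also, $I=Y_j$ whenever $J=\{j\}$.

For $j=1,2,\dots,g$ in turn, she moves to stage $j$ by deleting the $r_{j,i}$ with $i\in K_j$. There are two kinds of reply.

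- The reply makes $Y_{j'}\ne[b]$ for some $j'>j$. She deletes every $e_q$ with $q\ne j'$. The resulting state and all its trim 0-traps have $R_{j'}=Y_{j'}=I\ne[b]$. They are all penalties, so Player 1 cannot move.
- The reply leaves the later groups intact. Since it is not a stage, it has $R_j=\emptyset$, and hence $Y_j\subseteq K_j$. She continues.

After the last stage, all $R_j$ are empty, $Y_j\subseteq K_j$ for all $j$, and the value under $\alpha$ is true. At each further turn she closes the first open layer for as long as it is odd. If an open layer remains, she has reached a waiting state, and every reply preserves these three properties.

Otherwise the selected literal is true under $\alpha$. In the same move she deletes all $e_q$ except $e_j$, where $j$ is the group of that literal. The resulting state and all its trim 0-traps have $I\subseteq K_j$, so they are answers. Player 1 cannot move, and Player 0 wins. ∎

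Given $\beta<\sqrt2$, choose $\eta$ with $\beta^{2+\eta}<2$. Lemma 8.3 then gives the following.

**Theorem 8.4.** Suppose explicit McNaughton games, or explicit coloured Müller games, can be decided in time $\beta^n|\mathcal G|^{O(1)}$ for some $\beta<\sqrt2$. Then, for some $\delta>0$, the satisfiability of Boolean formulas with $N$ variables and size $L$ can be decided in time $(2-\delta)^NL^{O(1)}$. ∎

The conclusion concerns formulas of unrestricted shape and size, whereas the Exponential Time Hypothesis concerns clauses of fixed width. We know of no algorithm achieving it.

## 9. Conclusion

On bipartite arenas, Müller games can be decided in time proportional to the size of their truth table, once the input is read. The other regular games admit base $\sqrt2$ or $\varphi$, with polynomial dependence on the input size.

Three questions remain. Making an arbitrary game graph bipartite can double its number of vertices, so we do not obtain a base below $2$ for such graphs, and it is natural to ask for one. Our tables take exponential space, and we do not know whether similar running times are possible in polynomial space. Finally, Theorem 8.2 leaves open whether an algorithm that inspects the list of Rabin pairs can beat the golden ratio.
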